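# THE EFFECTS OF UNBIASED ROUNDING ERRORS IN KRYLOV SOLVERS FOR SYMMETRIC INDEFINITE SYSTEMS: CONVERGENCE NEARLY UP TO THE PRECISION LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze MINRES, SYMMLQ, and Lanczos-based GMRES for a symmetric system with condition number $\kappa$, including the errors of the Lanczos process and without reorthogonalization. We assume that the errors in the vector operations have relative size $\varepsilon$ and conditional mean zero, as under stochastic rounding, and that the scalar computations with the tridiagonal matrix are exact. If $\varepsilon\kappa\ln^{3/2}(1/\varepsilon)$ is below an absolute constant, then with high probability all three methods reach a relative error $O(\varepsilon\kappa\ln(1/\varepsilon))$ in $O(\kappa\ln(1/\varepsilon))$ steps. The Lanczos process contributes only $O(\varepsilon\ln^{1/2}(1/\varepsilon))$ to the final backward error, with no power of the number of steps. The proof follows the drift of an invariant of the three-term recurrence that survives the loss of orthogonality.

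**Key words.** linear systems, Lanczos process, MINRES, GMRES, SYMMLQ, stochastic rounding, stability

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction.

Let $\mathbf A$ be a real symmetric nonsingular $n$ by $n$ matrix with condition number $\kappa$. The standard iterative methods for $\mathbf{Ax}=\mathbf b$, when $\mathbf A$ may be indefinite, are MINRES and SYMMLQ [16]. Both use the Lanczos process, whose computed quantities satisfy

$$\beta_{j+1}\mathbf v_{j+1}=\mathbf A\mathbf v_j-\alpha_j\mathbf v_j-\beta_j\mathbf v_{j-1}+\mathbf f_j,\qquad \mathbf v_0=\mathbf 0. \tag{1}$$

In matrix form, $\mathbf A\mathbf V_k+\mathbf F_k=\mathbf V_{k+1}\underline T_k$, with $\underline T_k$ tridiagonal of size $k+1$ by $k$. The errors satisfy $\|\mathbf f_j\|\le\varepsilon\|\mathbf A\|$, where $\varepsilon$ is a multiple of the unit roundoff $\mathbf u$.

Sleijpen, van der Vorst, and Modersitzki [18] compared these two methods with GMRES\*, the minimal residual method that stores all Lanczos vectors. They studied the errors made in assembling the iterate. Their bounds for the effect on the relative residual are proportional to $\mathbf u\kappa$ for GMRES\* and SYMMLQ, and to $\mathbf u\kappa^2$ for MINRES. The errors of the Lanczos process were set aside, and this leaves the following questions.

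- Is the computed $\underline T_k$ about as well conditioned as $\mathbf A$? The bounds in [18] rest on this property, their (16), which is justified there only up to perturbations of order $\mathbf u^{1/4}$.
- Does the residual estimate become small, and how fast? Does it still describe the true residual after orthogonality is lost? See [18, sections 2.4 and 3].
- Is MINRES of any use, with or without iterative refinement, when $\kappa$ exceeds $\mathbf u^{-1/2}$? See [18, section 4].

The theory of the finite precision Lanczos process goes back to Paige [13, 14]. Greenbaum [6] interpreted the computed process as an exact one for a larger matrix with nearby eigenvalues. Further results on linear systems and matrix functions are in [5, 12, 15]. The closest result for our purpose is that of Chen [1], who reduced the perturbation in Greenbaum's theorem to $O(k^d\varepsilon)\|\mathbf A\|$ for a fixed exponent $d$.

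For indefinite systems such powers of $k$ matter. In the worst case about $\kappa$ steps are needed per digit, by any method based on matrix-vector products [4]. A guarantee for all matrices with condition number $\kappa$ derived from [1] therefore requires $\varepsilon\kappa^{1+d}\ll1$. Even the estimate $\|\mathbf F_k\|\le\sqrt k\,\varepsilon\|\mathbf A\|$ leads to $\varepsilon\kappa^{3/2}\ll1$. A backward stable direct method needs only $\varepsilon\kappa\ll1$.

We show that this last condition suffices, up to a logarithmic factor, if the errors in the vector operations are unbiased and the scalar computations with $\underline T_k$ are exact. In that setting all three questions have favorable answers. Probabilistic rounding error analysis usually replaces a factor $k$ by $\sqrt k$ [2, 8]. In our analysis of the Lanczos process, the number of steps is replaced by the number of digits gained.

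The main tool is a scalar $\Delta_j(z)$, formed from two consecutive Lanczos vectors and the resolvent of $\mathbf A$. It is constant if there are no rounding errors, and this depends on local orthogonality only. Invariants of this kind are known from the discrete Neumann system [11]. We show that the variance added to $\Delta_j$ in one step is controlled by the progress made in that step. The use of nonreal $z$ for this purpose is borrowed from the spectral theory of Jacobi matrices [3].

Section 2 states the results, and section 3 introduces the invariant. Section 4 treats the Lanczos process, and section 5 the assembly of the iterates.

**Notations.** Boldface is used for $n$-dimensional quantities. Norms are Euclidean. The superscript $T$ means transposition without conjugation, and $H$ means conjugate transposition. $T_k$ is the leading $k$ by $k$ block of $\underline T_k$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. We write $L\equiv\ln(1/\varepsilon)$.

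## 2. The error model and the main results.

### 2.1. The errors in the Lanczos process.

We assume that $\|\beta_1\mathbf v_1-\mathbf b\|\le\varepsilon\|\mathbf b\|$ and that, for $j\le1/\varepsilon$,

$$\|\mathbf f_j\|\le\varepsilon\|\mathbf A\|,\quad \bigl|\|\mathbf v_j\|^2-1\bigr|\le\varepsilon,\quad \beta_{j+1}|\mathbf v_j^T\mathbf v_{j+1}|\le\varepsilon\|\mathbf A\|,\quad |\alpha_j|,\beta_{j+1}\le2\|\mathbf A\|. \tag{2}$$

These are Paige's local bounds [13]. For the implementation in [18] they hold, barring underflow and overflow, with $\varepsilon=C(n+m_1^{3/2})\mathbf u$. Here $m_1$ is the largest number of nonzeros in a row of $\mathbf A$.

We take $\beta_{j+1}>0$. An exact breakdown is covered by continuity: replace the zero by a small positive number, continue from a unit vector with a random sign, and let that number tend to zero.

Let $\mathcal F_{j-1}$ represent everything computed before step $j$, including $\mathbf v_j$ and $\beta_j$. The errors are *unbiased* if

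$$\mathbb E[\mathbf f_j\mid\mathcal F_{j-1}]=\mathbf 0. \tag{3}$$

Independence is not required. Under stochastic rounding, every elementary error has mean zero given all earlier results [2]. Each coordinate of $\mathbf f_j$ is a sum of such errors, multiplied by $\pm1$ or, for the final division, by the already computed $\beta_{j+1}$. Hence (3) holds exactly. The errors made in computing $\alpha_j$ and $\beta_{j+1}$ enter only through (2) and may be biased.

### 2.2. The basic formulas.

The minimal residual (MR) and SYMMLQ (ME) iterates are

$$\mathbf x_k^{\rm MR}=\mathbf V_ky_k^{\rm MR},\quad y_k^{\rm MR}=\beta_1\underline T_k^{+}e_1,\qquad \mathbf x_k^{\rm ME}=\mathbf V_{k+1}y_k^{\rm ME},\quad y_k^{\rm ME}=\beta_1(\underline T_k^T)^{+}e_1, \tag{4}$$

where $+$ denotes the pseudoinverse. The usual estimate for the reduction of the MR residual is $\rho_k\equiv\min_y\|e_1-\underline T_ky\|$. Our condition on the precision is

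$$\varepsilon\le\tfrac14,\qquad\theta\equiv\varepsilon\,\kappa\,L^{3/2}\le c. \tag{5}$$

**THEOREM 2.1.** *Assume* (1)–(3) *and* (5). *With probability at least $1-\varepsilon$, there is a first index $k_*\le C\kappa L$ with $\rho_{k_*}\le\varepsilon^3$, and the following hold for $1\le k\le k_*$.*

1. $\sigma_{\min}(\underline T_k)\ge\frac14\sigma_{\min}(\mathbf A)$.
2. $\rho_k\le2e^{-ck/\kappa}$. *If $\mathbf A$ is positive definite, then $\rho_k\le2e^{-ck/\sqrt\kappa}$.*
3. *The norms of $y_k^{\rm MR}$, $y_k^{\rm ME}$, $\mathbf x_k^{\rm MR}$, and $\mathbf x_k^{\rm ME}$ are at most $C\|\mathbf x\|$.*
4. $\bigl|\,\|\mathbf b-\mathbf A\mathbf x_k^{\rm MR}\|-\rho_k\|\mathbf b\|\,\bigr|\le C\theta\rho_k\|\mathbf b\|+C\varepsilon\sqrt L\,\|\mathbf A\|\|\mathbf x\|$.
5. *For $k=k_*$, both iterates in* (4) *have residual norm at most $C\varepsilon\sqrt L\,\|\mathbf A\|\|\mathbf x\|$.*

### 2.3. The errors in the assembly.

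Let $\underline T_k=\underline Q_kR_k$ be the QR factorization and $z_k=\beta_1\underline Q_k^Te_1$. As in [18, Figures 1–3], the methods evaluate (4) in different orders:

$$\text{GMRES*: }\mathbf V_k(R_k^{-1}z_k),\qquad\text{MINRES: }(\mathbf V_kR_k^{-1})z_k,\qquad\text{SYMMLQ: }(\mathbf V_{k+1}\underline Q_k)(\beta_1R_k^{-T}e_1).$$

We use the following assumption.

**(A)** The scalars derived from $\underline T_k$ are exact. Each linear combination $\sum t_i\mathbf z_i$ of at most three vectors is computed with an error of norm at most $\varepsilon\sum|t_i|\|\mathbf z_i\|$. This error has mean zero, given the entire Lanczos run and the earlier operations of the assembly.

The first part concerns $O(1)$ scalar operations per step, for which extended precision is cheap. The rest holds for stochastic rounding with independent random bits, because the assembly does not feed back into the Lanczos process.

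**THEOREM 2.2.** *Assume* (A) *and the hypotheses of Theorem* 2.1. *With probability at least $1-2\varepsilon$, for all $k\le k_*$, the computed iterate $\widehat{\mathbf x}_k$ differs from the corresponding iterate in* (4) *by at most*

$$C\varepsilon\sqrt{kL}\,\|\mathbf x\|\quad\text{for GMRES* and SYMMLQ},\qquad C\varepsilon(\sqrt k+\kappa)\sqrt L\,\|\mathbf x\|\quad\text{for MINRES},$$

*and all three methods satisfy $\|\widehat{\mathbf x}_{k_*}-\mathbf x\|\le C\varepsilon\kappa L\|\mathbf x\|$.*

**COROLLARY 2.3.** *Let each solve satisfy the hypotheses of Theorem* 2.2. *Then $O(L)$ cycles of iterative refinement with any of the three methods, with residuals updated in working precision, give a normwise backward error at most $C\varepsilon L$, with probability at least $1-C\varepsilon L$.*

In the proofs we scale so that $\|\mathbf A\|=1$ and $\beta_1=1$, and we put $\delta\equiv1/\kappa$. We also replace $\mathbf b$ by $\mathbf v_1$. This changes residuals by at most $\varepsilon\|\mathbf x\|$ and the solution by at most $\varepsilon\kappa\|\mathbf x\|$, which the stated bounds absorb. Note that now $\|\mathbf x\|\ge\frac12$.

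## 3. An invariant of the Lanczos recurrence.

This section is deterministic and does not use (3).

### 3.1. Identities.

For complex $z$, a *solution* is a sequence $\phi_0,\phi_1,\dots$ that satisfies, with the computed coefficients,

$$\beta_{j+1}\phi_{j+1}=(z-\alpha_j)\phi_j-\beta_j\phi_{j-1}\qquad(j\ge1). \tag{6}$$

Let $p$ and $q$ be the solutions with $(p_0,p_1)=(0,1)$ and $(q_0,q_1)=(1,0)$. For $j\ge2$, $p_j$ and $q_j$ are polynomials in $z$ with only real zeros. Put $K_j\equiv\sum_{l=1}^j|p_l|^2$. At $z=0$ the vector $(p_1,\dots,p_{k+1})^T$ spans the null space of $\underline T_k^T$, so that

$$\rho_k^{-2}=K_{k+1}(0). \tag{7}$$

We use shifts in the rectangle

$$\Omega\equiv\{z=\mu+\mathrm i\eta:\ |\mu|\le\delta/2,\ 0\le\eta\le\delta\},$$

and write $\mathbf G\equiv(\mathbf A-z\mathbf I)^{-1}$. Every eigenvalue $\lambda$ of $\mathbf A$ satisfies

$$\tfrac12|\lambda|\le|\lambda-z|\le2|\lambda|\qquad(z\in\Omega). \tag{8}$$

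For a solution $\phi$ define

$$\mathbf X_j\equiv\beta_{j+1}\mathbf G(\phi_j\mathbf v_{j+1}-\phi_{j+1}\mathbf v_j),\qquad E_j\equiv\mathbf X_j^T(\mathbf A-z\mathbf I)\mathbf X_j+\beta_{j+1}\phi_j\phi_{j+1},\qquad o_j\equiv\mathbf v_j^T\mathbf X_{j-1}.$$

In exact arithmetic, $\mathbf X_j(p)$ at $z=0$ is a multiple of a MINRES residual, and $E_j(p)=o_j(p)=0$.

In the coordinates $(\xi,\phi_j)$, with $\xi\equiv\beta_j\phi_{j-1}$, we have

$$E_{j-1}=a_j\xi^2-2h_j\xi\phi_j+d_j\phi_j^2, \tag{9}$$

where

$$a_j\equiv\mathbf v_j^T\mathbf G\mathbf v_j,\qquad h_j\equiv\beta_j\mathbf v_j^T\mathbf G\mathbf v_{j-1}-\tfrac12,\qquad d_j\equiv\beta_j^2a_{j-1}.$$

The invariant is the discriminant $\Delta_j\equiv h_j^2-a_jd_j$, with initial value $\Delta_1=\frac14$. Its sensitivity to errors is described by the vector $\mathbf Y_j\equiv\mathbf G(a_j\beta_j\mathbf v_{j-1}-h_j\mathbf v_j)$.

**LEMMA 3.1.** *Let $z\in\Omega$ and $\nu_j\equiv\|\mathbf v_j\|^2-1$. There are numbers $\omega_j$, independent of $\phi$, with $|\omega_j|\le C\varepsilon$, such that*

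$$\mathbf X_j=\mathbf X_{j-1}+\phi_j(\mathbf v_j+\mathbf G\mathbf f_j), \tag{10}$$

$$E_j-E_{j-1}=2\phi_j\mathbf f_j^T\mathbf X_{j-1}+2\nu_j\xi\phi_j+\omega_j\phi_j^2, \tag{11}$$

$$\Delta_{j+1}-\Delta_j=2\mathbf f_j^T\mathbf Y_j-2h_j\nu_j-a_j\omega_j+(\mathbf f_j^T\mathbf G\mathbf v_j+\nu_j)^2, \tag{12}$$

$$(o_j+\tfrac12\phi_j)^2=a_jE_{j-1}+\Delta_j\phi_j^2. \tag{13}$$

*Proof.* Subtracting (6) times $\mathbf v_j$ from (1) times $\phi_j$ gives (10).

Put $\pi_j\equiv\beta_{j+1}\mathbf v_j^T\mathbf v_{j+1}$. Then

$$\mathbf v_j^T(\mathbf A-z\mathbf I)\mathbf X_{j-1}=(1+\nu_j)\xi-\pi_{j-1}\phi_j,$$
$$\mathbf v_j^T\mathbf A\mathbf v_j=(1+\nu_j)\alpha_j+\pi_j+\pi_{j-1}-\mathbf v_j^T\mathbf f_j,$$
$$\beta_{j+1}\phi_j\phi_{j+1}-\beta_j\phi_{j-1}\phi_j=(z-\alpha_j)\phi_j^2-2\xi\phi_j.$$

Inserting (10) into the definition of $E_j$ now gives (11), with

$$\omega_j=\nu_j(\alpha_j-z)+\pi_j-\pi_{j-1}+\mathbf v_j^T\mathbf f_j+\mathbf f_j^T\mathbf G\mathbf f_j.$$

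The bound on $\omega_j$ follows from (2), (5), and (8).

By (11), the form $E_j$ is obtained from (9) by replacing $h_j$ with $h_j-\mathbf f_j^T\mathbf G\mathbf v_j-\nu_j$, and $d_j$ with $d_j-2\beta_j\mathbf f_j^T\mathbf G\mathbf v_{j-1}+\omega_j$. The change of coordinates from $(\beta_j\phi_{j-1},\phi_j)$ to $(\beta_{j+1}\phi_j,\phi_{j+1})$ has determinant $1$, so it preserves the discriminant. This proves (12).

Finally, $o_j+\frac12\phi_j=a_j\xi-h_j\phi_j$, and (13) follows by completing the square in (9). ∎

### 3.2. Estimates at nonreal shifts.

Let $J_j\equiv\beta_{j+1}\operatorname{Im}(\phi_{j+1}\overline{\phi_j})$. From (6),

$$J_j-J_{j-1}=\eta|\phi_j|^2,\qquad\text{and hence}\qquad J_j(p)=\eta K_j. \tag{14}$$

Let $N$ be the complex symmetric $2$ by $2$ matrix of the form (9), and let $\zeta\equiv(\xi,\phi_j)^T$. Since $\operatorname{Im}\mathbf G=\eta\mathbf G^H\mathbf G$,

$$\operatorname{Im}(\zeta^HN\zeta)=\zeta^H(\operatorname{Im}N)\zeta=\eta\|\mathbf X_{j-1}\|^2. \tag{15}$$

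For $z=\mu+\mathrm i\eta\in\Omega$, a superscript $\circ$ marks values at the point $z^\circ\equiv\mu+\mathrm i\delta$ on the top edge of $\Omega$.

**LEMMA 3.2.** *For $z\in\Omega$,*

$$|a_j|\le C|a_j^\circ|,\qquad\|\mathbf G\mathbf v_j\|^2\le C\kappa|a_j^\circ|,\qquad\|\mathbf Y_j\|^2\le C\kappa|a_j^\circ||\Delta_j^\circ|.$$

*Proof.* By (8), $\|\mathbf G\mathbf w\|\le4\|\mathbf G^\circ\mathbf w\|$ for every $\mathbf w$. Also $\|\mathbf G^\circ\mathbf v_j\|^2=\kappa\operatorname{Im}a_j^\circ$. Together with $\mathbf G-\mathbf G^\circ=(z-z^\circ)\mathbf G\mathbf G^\circ$, this gives the first two bounds.

At $z^\circ$, take $\zeta=(h_j^\circ,a_j^\circ)^T$ in (15). Then $\mathbf X_{j-1}=-\mathbf Y_j^\circ$ and $N^\circ\zeta=(0,-\Delta_j^\circ)^T$. Hence $\|\mathbf Y_j^\circ\|^2\le\kappa|a_j^\circ||\Delta_j^\circ|$.

For general $z$, put $\mathbf n_1\equiv\mathbf G^\circ\mathbf v_j$ and $\mathbf n_2\equiv\beta_j\mathbf G^\circ\mathbf v_{j-1}$. Then

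$$\mathbf G^\circ(a_j\beta_j\mathbf v_{j-1}-h_j\mathbf v_j)=\mathbf Y_j^\circ+(z-z^\circ)(\mathbf n_2\mathbf n_1^T-\mathbf n_1\mathbf n_2^T)\mathbf G\mathbf v_j.$$

The skew-symmetric matrix on the right has squared Frobenius norm

$$2\bigl(\|\mathbf n_1\|^2\|\mathbf n_2\|^2-|\mathbf n_1^H\mathbf n_2|^2\bigr)=2\kappa^2\det\operatorname{Im}N^\circ.$$

Moreover, $\det\operatorname{Im}N^\circ\le|\det N^\circ|=|\Delta_j^\circ|$. Indeed, if $W=\operatorname{Im}N^\circ$ is nonsingular, then $N^\circ=W^{1/2}(Z+\mathrm iI)W^{1/2}$ with $Z$ real symmetric, and $|\det(Z+\mathrm iI)|\ge1$. Since $|z-z^\circ|\le\delta$, the third bound follows. ∎

**LEMMA 3.3.** *Let $z$ lie on the top edge of $\Omega$, and let $|\Delta_j-\frac14|\le\frac1{100}$.*

(a) *Every solution satisfies $\delta\|\mathbf X_{j-1}\|^2\le2|J_{j-1}|+3|E_{j-1}|$.*

(b) *There is a nonzero solution with $E_{j-1}=0$ and $J_{j-1}\le0$.*

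(c) *If $j\ge2$ and $|E_{j-1}(p)|\le\delta K_{j-1}/100$, then*

$$|o_j(p)|\le\tfrac1{10}|p_j|\qquad\text{and}\qquad|a_j|\le3\kappa\ln(K_j/K_{j-1}).$$

*Proof.* We drop the indices of $a,h,\Delta,E,J$.

(a) Put $H\equiv\delta\|\mathbf X_{j-1}\|^2$ and $E'\equiv\bar\zeta^TN\bar\zeta$. Taking the determinant of $[\zeta,\bar\zeta]^TN[\zeta,\bar\zeta]$ gives

$$(\zeta^HN\zeta)^2=EE'-4\Delta J^2.$$

Since $E'=\bar E+2\mathrm i\,\bar\zeta^T(\operatorname{Im}N)\bar\zeta$, we have $|E'|\le|E|+2H$. By (15), $H^2\le4|\Delta|J^2+|E|(|E|+2H)$, which implies (a).

(b) Since $\operatorname{Im}a>0$, the form (9) vanishes at the two vectors $\zeta=(r_\pm,1)^T$, where $r_\pm\equiv(h\pm\sqrt\Delta)/a$ and $|\sqrt\Delta-\frac12|\le\frac1{50}$. For these vectors, $N\zeta=\pm\sqrt\Delta\,(1,-r_\pm)^T$. Therefore (15) gives

$$\mp2\operatorname{Re}\sqrt\Delta\,\operatorname{Im}r_\pm\ge0.$$

In particular $\operatorname{Im}r_-\ge0$, and the solution with $\zeta=(r_-,1)^T$ has $J=-\operatorname{Im}r_-\le0$.

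(c) Put $r\equiv\beta_jp_{j-1}/p_j$. By (14), $\operatorname{Im}r=-\delta K_{j-1}/|p_j|^2$. Hence

$$|r-r_-|\ge\delta K_{j-1}/|p_j|^2.$$

From $E(p)=p_j^2\,a(r-r_+)(r-r_-)$ we obtain $|a(r-r_+)|\le\frac1{100}$. The first bound follows, because

$$o_j/p_j=a(r-r_+)+\sqrt\Delta-\tfrac12.$$

Also $|a(r-r_-)|=|a(r-r_+)+2\sqrt\Delta|\le2$, so $\delta|a|\le2t$ with $t\equiv|p_j|^2/K_{j-1}$. Trivially $\delta|a|\le\|\mathbf v_j\|^2\le2$. Now use $2\min(1,t)\le3\ln(1+t)$. ∎

Lemmas 3.2 and 3.3(c) show that $\sum\|\mathbf Y_j\|^2$ is bounded by a telescoping sum. This is what removes the number of steps from the analysis.

### 3.3. Growth of the solutions.

A *completion* $\widetilde T_j$ is any matrix obtained from $T_j$ by changing its last diagonal entry to another real number. The first $k$ columns of $\widetilde T_{k+1}$ form $\underline T_k$. Put

$$\Gamma_j\equiv\max_{|z|\le2\delta}\ \sum_{l=1}^j\bigl(|p_l(z)|^2+|q_l(z)|^2\bigr).$$

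**LEMMA 3.4.** *Let $k+1\le1/\varepsilon$. Then $K_{k+1}(2\mathrm i\delta)\ge(1+\delta)^{\lfloor k/2\rfloor}$. If some completion satisfies $\|\widetilde T_{k+1}^{-1}\|\le4\kappa$, then*

$$\rho_k\le2e^{-ck/\kappa}\qquad\text{and}\qquad\Gamma_{k+1}\le(2\kappa/\rho_k)^{C_1},$$

*with an absolute constant $C_1$.*

*Proof.* By (14) and (2), $\eta K_j\le|p_j|^2+|p_{j+1}|^2$. Hence $K_{j+1}\ge(1+\eta)K_{j-1}$, which gives the first claim.

Let $\widetilde T\equiv\widetilde T_{k+1}$ have eigenvalues $\tau_i$, and put $\chi(z)\equiv\prod_i(1-z/\tau_i)$. The product of $\widetilde T-zI$ with $(p_1,\dots,p_{k+1})^T$ is a constant multiple of $\chi(z)e_{k+1}$. With (7), this gives

$$K_{k+1}(z)^{1/2}=\frac{|\chi(z)|}{\rho_k}\cdot\frac{\|(\widetilde T-zI)^{-1}e_{k+1}\|}{\|\widetilde T^{-1}e_{k+1}\|}. \tag{16}$$

For $|z|\le\delta/8$ the last quotient is at most $2$. Since $K_{k+1}\ge1$, the harmonic function $\ln(2|\chi(z)|/\rho_k)$ is nonnegative on this disc. Carathéodory's inequality for its Taylor coefficients gives

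$$\Bigl|\sum_i\tau_i^{-r}\Bigr|\le2r(8\kappa)^r\ln(2/\rho_k)\qquad(r=1,2).$$

Because $\ln|1-w|\le-\operatorname{Re}w+\frac12|w|^2$ for all complex $w$, it follows that $\ln|\chi(z)|\le C\ln(2/\rho_k)$ for $|z|\le3\delta$.

On the segment $z=\mu+2\mathrm i\delta$, $|\mu|\le2\delta$, the last quotient in (16) is at most $3$. So $\ln K_{k+1}\le C\ln(2/\rho_k)$ there. Comparison with the first claim gives the bound on $\rho_k$.

On the same segment, $|q_l/p_l|=|e_1^T(T_{l-1}-zI)^{-1}e_1|\le\kappa$ for $l\ge2$. Both $|p_l|$ and $|q_l|$ are nondecreasing in $|\operatorname{Im}z|$, since their zeros are real. This gives the bound on $\Gamma_{k+1}$. ∎

## 4. Error analysis for the Lanczos process.

### 4.1. Sums of local errors.

Let $m$ be the largest index not exceeding $1/\varepsilon$ with $\Gamma_m\le\varepsilon^{-4C_1}$. The first claim of Lemma 3.4 gives $m\le C\kappa L$, and so $m+2\le1/\varepsilon$ by (5). For a solution $\phi$, put

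$$S_j\equiv\sum_{l=1}^j|\phi_l|^2,\qquad M_j\equiv\max_{0\le l\le j}\|\mathbf X_l\|^2.$$

Let $\gamma\equiv\varepsilon\sqrt L$, so that $\theta=\gamma\kappa L$.

**LEMMA 4.1.** *With probability at least $1-\varepsilon$, the following hold for all $z\in\Omega$, all solutions $\phi$, and all $1\le j\le m+1$:*

$$|E_j-E_0|\le C\gamma(S_j+M_{j-1}), \tag{17}$$

$$\Bigl|\|\mathbf X_j\|^2-\|\mathbf X_0\|^2-S_j\Bigr|\le2\sum_{l\le j}|\phi_lo_l|+C\gamma\kappa(S_j+M_{j-1}), \tag{18}$$

$$\Bigl|\sum_{l\le j}\mathbf f_l^T\mathbf Y_l\Bigr|\le C\gamma\Bigl(1+\sum_{l\le j}\|\mathbf Y_l\|^2\Bigr)^{1/2}. \tag{19}$$

*On the same event, for all $t\in\mathbb R^3$ and $g_l\equiv t_1p_l(0)+t_2q_l(0)+t_3p_l'(0)$,*

$$\Bigl\|\sum_{l\le j}g_l\mathbf f_l\Bigr\|\le C\gamma\Bigl(\|t\|^2+\sum_{l\le j}g_l^2\Bigr)^{1/2}. \tag{20}$$

*Proof.* By homogeneity we may take $|\phi_0|^2+|\phi_1|^2=1$ and $\|t\|=1$. For fixed $z,\phi_0,\phi_1,t$, the quantities $\phi_l$, $\mathbf X_{l-1}$, $\mathbf Y_l$, $g_l$, and the event $\{l\le m\}$ are determined by $\mathcal F_{l-1}$. By (3), the four sequences

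$$\phi_l\mathbf f_l^T\mathbf X_{l-1},\qquad\overline{\phi_l}\,\mathbf f_l^T\mathbf G^H\mathbf X_{l-1},\qquad\mathbf f_l^T\mathbf Y_l,\qquad g_l\mathbf f_l,$$

set to zero for $l>m$, are martingale differences.

The coefficients of $\mathbf f_l$, and their Lipschitz constants with respect to the parameters, are at most $\varepsilon^{-C}$. This follows from the definition of $m$, Cauchy's estimate, and (8). We apply Lemma A.1(b) to the sequences divided by $\varepsilon$. With probability at least $1-\varepsilon$, uniformly in the parameters, every partial sum is bounded by

$$C\gamma\Bigl(1+\sum_{l\le j}\|\text{coefficient of }\mathbf f_l\|^2\Bigr)^{1/2}.$$

The single term $l=m+1$ can be included by using $\|\mathbf f_l\|\le\varepsilon$. This proves (19) and (20).

For (17), sum (11). For (18), take squared norms in (10), sum, and use $\bigl|\|\mathbf v_l+\mathbf G\mathbf f_l\|^2-1\bigr|\le C\varepsilon\kappa$. In both cases the additive constant is absorbed, because $\mathbf X_0=\phi_0\mathbf G\mathbf v_1$ gives $|\phi_0|^2+|\phi_1|^2\le C(M_0+S_1)$. ∎

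The uniformity allows us to choose $z$ and $\phi$ after seeing the errors. For the rest of this section we work on the event of Lemma 4.1.

### 4.2. The drift of the invariant.

**THEOREM 4.2.** *For $z\in\Omega$ and $1\le j\le m+1$,*

$$\sum_{l\le j}|a_l^\circ|\le C\kappa L,\qquad|\Delta_{j+1}-\tfrac14|\le C\theta,\qquad|E_j(p)|\le C\gamma K_j,\qquad\bigl|\|\mathbf X_j(p)\|^2-K_j\bigr|\le C\theta K_j.$$

*Proof.* We take $\phi=p$, so that $\mathbf X_0=\mathbf 0$ and $E_0=0$. Suppose that, throughout $\Omega$,

$$|\Delta_l-\tfrac14|\le\tfrac1{100}\quad(l\le j),\qquad\|\mathbf X_l\|^2\le2K_l\quad(l<j). \tag{21}$$

This holds for $j=1$. We derive the four bounds from (21) with absolute constants. For small $c$ in (5), they imply (21) with $j+1$ in place of $j$, and the theorem follows by induction.

First, (17) gives $|E_l|\le C\gamma K_l$ for $l\le j$. So Lemma 3.3(c) applies at the indices $2,\dots,j$. We use it for $1<l<j$, and use $|a_l^\circ|\le2\kappa$ for $l=1$ and $l=j$. The result is

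$$\sum_{l\le j}|a_l^\circ|\le\kappa(4+3\ln\Gamma_m)\le C\kappa L.$$

By Lemma 3.2, both $\sum_{l\le j}\|\mathbf Y_l\|^2$ and $\sum_{l\le j}\|\mathbf G\mathbf v_l\|^2$ are at most $C\kappa^2L$. From $h_l^2=\Delta_l+\beta_l^2a_la_{l-1}$ we get $|h_l|\le1+|a_l|+|a_{l-1}|$. Summing (12) and using (19), we find for all $l\le j+1$ that

$$|\Delta_l-\tfrac14|\le C\gamma\kappa\sqrt L+C\varepsilon(j+\kappa L)+C\varepsilon^2\kappa^2L\le C\theta.$$

It remains to bound $p_lo_l$. We have $o_1=0$. Fix $2\le l\le j$ and a vertical segment of $\Omega$. By (13), on the whole segment,

$$|o_l(o_l+p_l)|\le\sigma K_{l-1}+|\Delta_l-\tfrac14|\,|p_l|^2,\qquad\sigma\equiv C\gamma|a_l^\circ|, \tag{22}$$

where $\sigma$ is constant along the segment. This leaves the two possibilities $o_l\approx0$ and $o_l\approx-p_l$, and we must exclude the second whenever it matters.

At a point where $|p_l|^2\le100\sigma K_{l-1}$, inequality (22) gives $|p_lo_l|\le C\sigma K_{l-1}$ directly.

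Suppose instead that $|p_l|^2>100\sigma K_{l-1}$ at $z$. The quotient

$$K_{l-1}/|p_l|^2=\beta_l^2\|(T_{l-1}-zI)^{-1}e_{l-1}\|^2$$

decreases as $\operatorname{Im}z$ increases, so the same inequality holds from $z$ up to $z^\circ$. On that path $w\equiv o_l/p_l$ is continuous, and (22) gives $|w(w+1)|\le\frac1{50}$. Thus $|w|$ never equals $\frac12$. At $z^\circ$ we have $|w|\le\frac1{10}$ by Lemma 3.3(c). Hence $|w|<\frac12$ at $z$, and $|p_lo_l|\le2|o_l(o_l+p_l)|$.

In both cases,

$$|p_lo_l|\le C\gamma|a_l^\circ|K_{l-1}+C\theta|p_l|^2.$$

The sum over $l\le j$ is at most $C\theta K_j$, and (18) gives the last bound of the theorem. ∎

### 4.3. Conditioning and convergence.

Let $j\le m+1$. Suppose that the completion $\widetilde T_j=T_j+\tau e_je_j^T$ has two eigenvalues $\mu_1<\mu_2$ in $[-\delta/2,\delta/2]$. At either eigenvalue, $p_j\ne0$ and $\beta_{j+1}p_{j+1}=\tau p_j$. With $\mathbf n\equiv\beta_{j+1}\mathbf v_{j+1}-\tau\mathbf v_j$, this gives

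$$\mathbf X_j(p)=p_j\mathbf G(\mu_i)\mathbf n,\qquad E_j(p)=p_j^2\bigl(\mathbf n^T\mathbf G(\mu_i)\mathbf n+\tau\bigr)\qquad(i=1,2).$$

By Theorem 4.2, $\mathbf X_j(p)\ne\mathbf 0$ and $|E_j(p)|\le C\gamma\|\mathbf X_j(p)\|^2$. Hence $\mathbf n\ne\mathbf 0$ and

$$|\mathbf n^T\mathbf G(\mu_i)\mathbf n+\tau|\le C\gamma\|\mathbf A^{-1}\mathbf n\|^2.$$

On the other hand, $\mathbf A$ has no eigenvalue between $\mu_1$ and $\mu_2$, so by (8)

$$\mathbf n^T\bigl(\mathbf G(\mu_2)-\mathbf G(\mu_1)\bigr)\mathbf n=(\mu_2-\mu_1)\,\mathbf n^T\mathbf G(\mu_1)\mathbf G(\mu_2)\mathbf n\ge\tfrac14(\mu_2-\mu_1)\|\mathbf A^{-1}\mathbf n\|^2.$$

Therefore $\mu_2-\mu_1\le C\gamma<\delta/8$.

Now pick $\mu_2\in[3\delta/8,\delta/2]$ with $p_j(\mu_2)\ne0$, and choose $\tau$ so that $\mu_2$ is an eigenvalue of $\widetilde T_j$. This completion has no eigenvalue in $[-\delta/4,\delta/4]$. Thus

$$\|\widetilde T_j^{-1}\|\le4\kappa\qquad(j\le m+1). \tag{23}$$

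Together with Lemma 3.4, this proves part 1 of Theorem 2.1 and the first bound in part 2, for all $k\le m$.

If $\rho_m>\varepsilon^3$, then Lemma 3.4 gives $\Gamma_{m+1}\le\varepsilon^{-4C_1}$, contrary to the definition of $m$. Hence $k_*\le m\le C\kappa L$.

If $\mathbf A$ is positive definite, take $z=\delta/2$ and $\phi=p$. Then $\mathbf X_j^T(\mathbf A-z\mathbf I)\mathbf X_j\ge\frac\delta2\|\mathbf X_j\|^2>|E_j|$, so $p_jp_{j+1}<0$ for $j\le m+1$. Since $p_{j+1}(z)$ is a positive multiple of $\det(zI-T_j)$, all leading principal minors of $T_{m+1}-zI$ are positive. The spectrum of $T_{k+1}$ therefore lies in $[\delta/2,6]$ for $k\le m$. The Chebyshev bound for this interval completes part 2.

### 4.4. The iterates and their residuals.

Until further notice, let $k=k_*$ and $y\equiv y_{k_*}^{\rm ME}$. Since $\underline T_k^Ty=e_1$, the coordinates of $y$ extend to a solution of (6) at $z=0$, with $y_0=-1$ and $\mathbf X_0(y)=-\mathbf x$.

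*The norm of $y$.* Take $z=\mathrm i\delta$. By Lemma 3.3(b), there is a nonzero solution $\phi$ with $E_{k+1}=0$ and $J_{k+1}\le0$. Write $S=S_{k+1}$ and $M=M_{k+1}$. By (14),

$$0<\delta S\le-J_0,\qquad|J_l|\le|J_0|\quad(l\le k+1).$$

In particular $\phi_0\ne0$, and we normalize $\phi_0=-1$.

By (17), $|E_l|\le C\gamma(S+M)$ for $0\le l\le k+1$. Lemma 3.3(a) then gives $\delta M\le2|J_0|+C\gamma(S+M)$. Since $\gamma\kappa$ is small, it follows that $\delta(S+M)\le C|J_0|$, and hence that $|E_0|\le\frac12|J_0|$.

Now $E_0=a_1-\phi_1$ and $|J_0|=\operatorname{Im}\phi_1$. Therefore

$$\delta S\le|J_0|\le2\operatorname{Im}a_1=2\delta\|\mathbf G\mathbf b\|^2\le2\delta\|\mathbf x\|^2.$$

Equation (6) reads $\underline T_k^T(\phi_1,\dots,\phi_{k+1})^T=e_1+\mathrm i\delta(\phi_1,\dots,\phi_k)^T$. We multiply by $(\underline T_k^T)^+$, whose norm is at most $4\kappa$, and obtain

$$\|y\|\le5\sqrt S\le8\|\mathbf x\|. \tag{24}$$

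*The last coordinates of $y$.* From now on $z=0$. The next estimate plays the role of [18, Theorem 3.2]. Let $\psi\equiv\widetilde T_{k+1}^{-1}e_1$, with the completion from (23). The first $i$ coordinates of $\widetilde T_{k+1}^{-1}e_i$ are $\psi_i(p_1,\dots,p_i)$, so

$$|\psi_i|\sqrt{K_i}\le4\kappa.$$

The Wronskian of two solutions of (6) is constant, so $\beta_{k+1}(p_{k+1}\psi_k-p_k\psi_{k+1})=-1$. These two facts and (7) give $\beta_{k+1}|\psi_k|+|\psi_{k+1}|\le C\kappa\rho_k$.

Furthermore $y_i=\psi_i-tp_i$, where $t=\rho_k^2\sum_i\psi_ip_i$ satisfies $|t|\le4\kappa(k+1)\rho_k^2$. Consequently

$$\beta_{k+1}|y_k|+|y_{k+1}|\le C\kappa k\rho_k\le C\varepsilon.$$

By (6), also $\beta_{k+2}|y_{k+2}|\le C\varepsilon$. Thus

$$\|\mathbf A\mathbf X_{k+1}(y)\|\le C\varepsilon,\qquad|E_{k+1}(y)|\le C\varepsilon. \tag{25}$$

*Partial sums.* Let $S$ and $M$ now refer to $\phi=y$. Then $M\ge\|\mathbf x\|^2\ge\frac14$, and (17) and (25) give $|E_l(y)|\le C\gamma(S+M)$ for $l\le k+1$. By (13), Lemma 3.2, and Theorem 4.2,

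$$\sum_{l\le k+1}o_l(y)^2\le CS+C\theta(S+M).$$

Inserting this in (18), we get $M\le\|\mathbf x\|^2+CS+C\theta M$. By (24), $M\le C\|\mathbf x\|^2$.

We now use (20) for the sums with $\mathbf f_l$, and (10) with Theorem 4.2 for the sums with $\mathbf v_l$. For $j\le k_*+1$,

$$\Bigl\|\sum_{l\le j}y_l\mathbf f_l\Bigr\|\le C\gamma\|\mathbf x\|,\qquad\Bigl\|\sum_{l\le j}y_l\mathbf v_l\Bigr\|\le C\|\mathbf x\|, \tag{26}$$

$$\Bigl\|\sum_{l\le j}p_l\mathbf f_l\Bigr\|\le C\gamma\sqrt{K_j},\qquad\Bigl|\,\Bigl\|\sum_{l\le j}p_l\mathbf v_l\Bigr\|-\sqrt{K_j}\,\Bigr|\le C\theta\sqrt{K_j}. \tag{27}$$

*All iterates.* Let $k\le k_*$ be arbitrary, and let $\widehat p\equiv\rho_k(p_1,\dots,p_{k+1})^T$, a unit vector. With sums over $l\le k+1$,

$$(y_k^{\rm ME})_i=y_i-\widehat p_i\sum_l\widehat p_ly_l,\qquad(y_k^{\rm MR})_i=\sum_{l>i}\widehat p_l(\widehat p_ly_i-y_l\widehat p_i). \tag{28}$$

The first formula removes from $y$ its component in the null space of $\underline T_k^T$. For the second, consider the vector with coordinates $p_ly_i-y_lp_i$ for $i<l$ and zeros elsewhere. By (6) and the constancy of the Wronskian, $\underline T_k$ maps it to $p_le_1-e_l$. The vector in (28) therefore has residual $\rho_k\widehat p$, which is orthogonal to the range of $\underline T_k$.

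Let $y'$ be either vector in (28). For any vectors $\mathbf z_i$, exchanging the order of summation gives

$$\max_j\Bigl\|\sum_{i\le j}y_i'\mathbf z_i\Bigr\|\le\max_j\Bigl\|\sum_{i\le j}y_i\mathbf z_i\Bigr\|+\|y\|\max_j\Bigl\|\sum_{i\le j}\widehat p_i\mathbf z_i\Bigr\|.$$

We take for $\mathbf z_i$ in turn $e_i$, $\mathbf v_i$, and $\mathbf f_i$. By (24), (26), and (27),

$$\|y'\|\le C\|\mathbf x\|,\qquad\Bigl\|\sum_{i\le j}y_i'\mathbf v_i\Bigr\|\le C\|\mathbf x\|,\qquad\Bigl\|\sum_{i\le j}y_i'\mathbf f_i\Bigr\|\le C\gamma\|\mathbf x\|. \tag{29}$$

This proves part 3. Parts 4 and 5 follow from (25)–(27), (29), and the identities

$$\mathbf b-\mathbf A\mathbf x_k^{\rm MR}=\rho_k\mathbf V_{k+1}\widehat p+\mathbf F_ky_k^{\rm MR},\qquad\mathbf b-\mathbf A\mathbf x_{k_*}^{\rm ME}=\mathbf F_{k_*+1}y-\mathbf A\mathbf X_{k_*+1}(y).$$

The proof of Theorem 2.1 is complete. ∎

## 5. Error analysis for the three methods.

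We condition on a Lanczos run in the event of Lemma 4.1. All scalars are then fixed. By Lemma A.1(a), a sum of martingale differences with fixed bounds $\sigma_l$ has norm at most

$$C\sqrt L\,\Bigl(\sum_l\sigma_l^2\Bigr)^{1/2}, \tag{30}$$

except with probability $\varepsilon^3$. We use this for $O(k_*)$ sums, so the total exceptional probability is at most $\varepsilon$.

The error bound in (A) is known before the operation is performed. When it exceeds the value claimed below, we replace that error by zero in the sums to which (30) is applied. This preserves the mean zero property, and the estimates show by induction that no replacement occurs.

### 5.1. GMRES\*.

Each method forms its iterate as a running sum of $O(k)$ terms. Suppose that the terms and their exact partial sums have norm at most $C\|\mathbf x\|$. Since $k\varepsilon\le1$, the computed partial sums then have norm at most $C\|\mathbf x\|$ as well. Each update commits an error of at most $C\varepsilon\|\mathbf x\|$, and by (30) the total is at most

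$$C\varepsilon\sqrt{kL}\,\|\mathbf x\|. \tag{31}$$

For GMRES\* the supposition holds by (29), and there are no other errors.

### 5.2. SYMMLQ.

With the Givens coefficients $c_j,s_j$ and $\mathbf w_1=\mathbf v_1$, the method computes

$$\mathbf x_j=\mathbf x_{j-1}+\zeta_jc_j\mathbf w_j+\zeta_js_j\mathbf v_{j+1},\qquad\mathbf w_{j+1}=s_j\mathbf w_j-c_j\mathbf v_{j+1},$$

where $\sum_{j\le k}\zeta_j^2=\|y_k^{\rm ME}\|^2$. Without assembly errors, $\mathbf w_j=\pm K_j^{-1/2}\sum_{l\le j}p_l\mathbf v_l$, which has norm at most $2$ by (27). Since $|s_j|\le1$ and $k\varepsilon\le1$, the computed $\mathbf w_j$ have norm at most $C$.

The error committed in forming $\mathbf w_i$ is therefore at most $C\varepsilon$. It enters $\mathbf x_k$ with the coefficient

$$\sum_{j=i}^k\zeta_jc_js_{j-1}\cdots s_i.$$

This coefficient has modulus at most $\|y_k^{\rm ME}\|\le C\|\mathbf x\|$, because $\sum_{j\ge i}c_j^2s_{j-1}^2\cdots s_i^2\le1$. By (30), these errors contribute at most (31). With (29), the partial sums are then at most $C\|\mathbf x\|$, so the running sum also contributes at most (31).

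### 5.3. MINRES.

We first bound the exact direction vector $\mathbf w_j=\mathbf V_jg$, where $g\equiv R_j^{-1}e_j$ and $\|g\|\le4\kappa$.

The vector $\underline T_jg=\underline Q_je_j$ has unit length and is orthogonal to the first $j-1$ columns of $\underline T_j$. Its first $j$ coordinates are therefore $t(p_1,\dots,p_j)$, with $|t|\sqrt{K_j}\le1$. By (27), $\|\mathbf V_{j+1}\underline T_jg\|\le C$.

Differentiating (6) at $z=0$ shows that $g_l=g_1p_l(0)+tp_l'(0)$. So (20) gives $\|\mathbf F_jg\|\le C\gamma\kappa\le C$. Hence $\|\mathbf A\mathbf w_j\|\le C$, and $\|\mathbf w_j\|\le C_2\kappa$ for an absolute constant $C_2\ge1$.

The computed directions satisfy $\widehat{\mathbf W}_kR_k=\mathbf V_k+\mathbf D_k$, as in [18, section 2.3]. Column $j$ of $\mathbf D_k$ has conditional mean zero and norm at most

$$C\varepsilon\bigl(1+\|\widehat{\mathbf w}_{j-1}\|+\|\widehat{\mathbf w}_{j-2}\|\bigr).$$

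If all earlier directions have norm at most $2C_2\kappa$, this is at most $C\varepsilon\kappa$. Then (30) gives

$$\|\widehat{\mathbf w}_j-\mathbf w_j\|=\|\mathbf D_jg\|\le C\gamma\kappa^2\le\kappa.$$

By induction, $\|\widehat{\mathbf w}_j\|\le2C_2\kappa$ for all $j\le k_*$. A second use of (30) gives

$$\|\widehat{\mathbf W}_kz_k-\mathbf x_k^{\rm MR}\|=\|\mathbf D_ky_k^{\rm MR}\|\le C\gamma\kappa\|\mathbf x\|.$$

The partial sums $\widehat{\mathbf W}_jz_j$, and hence their differences, have norm at most $C\|\mathbf x\|$. The running sum adds at most (31).

This proves the first assertion of Theorem 2.2. By part 5 of Theorem 2.1, the iterates (4) at $k=k_*$ are within $C\gamma\kappa\|\mathbf x\|$ of $\mathbf x$. Since $k_*\le C\kappa L$, the second assertion follows. ∎

### 5.4. Iterative refinement.

The argument for Corollary 2.3 is a standard one; compare [7, 9]. Start from $\mathbf r^{(0)}=\mathbf b$. Let $\mathbf s^{(i)}$ be the computed solution for the right-hand side $\mathbf r^{(i)}$, and compute $\mathbf r^{(i+1)}=\mathbf r^{(i)}-\mathbf A\mathbf s^{(i)}$ in working precision.

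Put $\epsilon_i\equiv\|\mathbf A^{-1}\mathbf r^{(i)}\|$. If the conclusion of Theorem 2.2 holds for this solve, then $\|\mathbf s^{(i)}\|\le2\epsilon_i$, the residual update commits an error of at most $C\varepsilon\epsilon_i$, and

$$\epsilon_{i+1}\le C\varepsilon\kappa L\,\epsilon_i\le\tfrac12\epsilon_i.$$

After $\lceil\log_2(1/\varepsilon)\rceil$ cycles, the updated residual is at most $\varepsilon\|\mathbf x\|$. It differs from $\mathbf b-\mathbf A\sum_i\mathbf s^{(i)}$ by at most $C\varepsilon\sum_i\epsilon_i\le C\varepsilon\|\mathbf x\|$. Summing the corrections adds an error of at most $C\varepsilon L\|\mathbf x\|$.

The result $\widehat{\mathbf x}$ thus has residual at most $C\varepsilon L\|\mathbf x\|$, and $\|\widehat{\mathbf x}\|\ge\frac12\|\mathbf x\|$ by (5). A union bound over the cycles completes the proof. ∎

## 6. Discussion and conclusions.

Under unbiased rounding, the three-term recurrence needs essentially no more precision than a backward stable direct method with the same $\varepsilon$. Whenever (5) holds, it converges with high probability at the worst-case optimal rate up to a constant factor, however much orthogonality is lost. The computed tridiagonal matrix inherits the conditioning of $\mathbf A$. The estimate $\rho_k$ describes the residual of the iterate (4) down to the level $\varepsilon\sqrt L\,\|\mathbf A\|\|\mathbf x\|$.

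The ranking of the bounds in [18] persists when the Lanczos errors are included. Under (A), the final backward error is $O(\varepsilon\sqrt{k_*L})$ for GMRES\* and SYMMLQ, and $O(\varepsilon\kappa L)$ for MINRES. The forward error bounds of the three methods agree. In particular, $\kappa\approx\varepsilon^{-1/2}$ is no barrier for MINRES in this setting. A single run may fail to reduce the residual, but it reduces the error, and this is enough for refinement with updated residuals.

The results have limitations. Round-to-nearest does not satisfy (3), although it is often modeled in this way [8, 10]. The scalar computations with $\underline T_k$ have been taken as exact. The rates use only the condition number, so they do not describe superlinear convergence. The constants have not been estimated, and we have proved upper bounds only.

## Appendix.

Part (a) of the following lemma is a form of an inequality of Pinelis [17]. We include his argument.

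**LEMMA A.1.** *Let $D_1,\dots,D_N$ be martingale differences in a Euclidean space, with $\|D_l\|\le\sigma_l$ and $\sigma_l$ determined before step $l$. Put $Z_j\equiv\sum_{l\le j}D_l$ and $U_j\equiv\sum_{l\le j}\sigma_l^2$.*

(a) *For $\lambda,t>0$, with probability at least $1-2e^{-t}$, we have $\|Z_j\|\le\lambda U_j+t/\lambda$ for all $j$.*

(b) *Let $D_l$ and $\sigma_l$ depend on a parameter in a fixed subset of the ball of radius $2$ in $\mathbb R^6$. Suppose that $N$, the $\sigma_l$, and the Lipschitz constants of $D_l$ and $\sigma_l$ are at most $B$, where $B\ge2$. Then, with probability at least $1-1/B$, for all $j$ and all parameter values,*

$$\|Z_j\|\le C\sqrt{\ln B}\,(1+U_j)^{1/2}.$$

*Proof.* The Hessian of $Z\mapsto\cosh\|Z\|$ has norm at most $\cosh\|Z\|$, and $\cosh\|Z+sD\|\le e^{s\|D\|}\cosh\|Z\|$ for $s\ge0$. If $D$ has mean zero and $\|D\|\le\sigma$, Taylor's formula therefore gives

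$$\mathbb E\cosh\|Z+D\|\le(e^\sigma-\sigma)\cosh\|Z\|\le e^{\sigma^2}\cosh\|Z\|.$$

So $e^{-\lambda^2U_j}\cosh(\lambda\|Z_j\|)$ is a nonnegative supermartingale with initial value $1$. The maximal inequality gives (a).

For (b), take a net of mesh $B^{-2}$ in the parameter set, with at most $CB^{12}$ points. Apply (a) at every net point, with $t=C\ln B$ and each $\lambda=2^{-i}\sqrt t$, $0\le i\le2\log_2B+1$. The total failure probability is at most $1/B$. Since $U_j\le B^3$, one of these $i$ makes $2^i$ comparable to $(1+U_j)^{1/2}$, which proves the bound on the net. Moving to a nearest net point changes both $Z_j$ and $U_j^{1/2}$ by at most $1$. ∎
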